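\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\ep}{\epsilon}
\newcommand{\bl}{\underline b}
\newcommand{\bu}{\overline b}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\Large\bf Inspection games with a committed inspector:}
\smallskip
\centerline{\Large\bf large populations and long horizons}

\bigskip\bigskip

We study a finite state inspection game with one inspector and $N$ anonymous inspectees. The inspector commits to a policy that may depend on the whole history of the crime distribution, and the inspectees answer with their unique symmetric perfect equilibrium. We assume switching rates bounded away from zero, quadratic switching costs, Lipschitz payoffs and monotone interaction. For initial distributions bounded away from the boundary, the inspector's best average payoff over a horizon $T\ge1$ is within $O(\sqrt{T/N})$ of its mean field counterpart. If she can influence the long-run payoff of the inspectees, we also determine its limit whenever $N,T\to\infty$ and $T/N\to\tau\in[0,\infty]$. For $0<\tau<\infty$ the limit is the value of a one-dimensional diffusion control problem, whose coefficients come from mean field games with tolls on the switches. For the running payoffs of Kolokoltsov and Yang, with a large enough cap on the rates and outside one degenerate case, this limit exceeds the mean field value for every $\tau>0$. In that model the mean field game gives the correct long-run value if and only if $T=o(N)$.

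\section{Introduction}

An inspection game describes the conflict between an authority, the inspector, and a party, the inspectee, who profits from breaking a rule as long as he is not caught. The order of moves matters a great deal in such games. Table \ref{tab} gives an example, with the payoff of the inspectee listed first.
\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Audit & No audit\\ \hline
Offend & $-3,\,-1$ & $1,\,-4$\\ \hline
Obey & $0,\,-1$ & $0,\,0$\\ \hline
\end{tabular}
\caption{A game in which commitment pays}
\label{tab}
\end{table}
In the Nash equilibrium the inspector receives $-1$. If she announces in advance an audit probability slightly above $1/4$, she deters the offence and receives almost $-1/4$.

The subject goes back to Dresher (1962), and the advantage of commitment was pointed out by Maschler (1966); see the survey by Avenhaus, von Stengel and Zamir (2002). Models with several inspectees include those of Greenberg (1984), where audits depend on individual histories, and of Avenhaus and Kilgour (2004), where a budget is divided among the inspectees.

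Kolokoltsov and Yang (2015) introduced a dynamic model with a large number $N$ of inspectees who switch between crime levels. Their inspector sees only the crime distribution and inspects everybody with the same intensity. She maximises her current payoff at each instant, and they show that the resulting mean field game yields $\ep$-equilibria. Their model raises two further questions. What is the best inspection policy for an inspector who can commit? When does the mean field game find its value?

The second question is delicate because such an inspector has an instrument that disappears in the continuum. She can promise that each switch seen in the statistics will make her future behaviour a little harsher or milder. Suppose that one switch changes everybody's future payoff by $z$. For the inspectee who switches, this is a toll of size $z$. The number of switches is of order $NT$, so her promises fluctuate by about $|z|\sqrt{NT}$, while she can only deliver amounts of order $T$. This suggests that she can afford tolls of order $\sqrt{T/N}$.

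We prove that $T/N$ is indeed the governing parameter, and we find the limit of the inspector's value in every regime. Besides allowing commitment, we change the model of Kolokoltsov and Yang in three ways. We add a fixed rate $\delta>0$ of involuntary switching, we omit the terminal payoff, and we allow general Lipschitz running payoffs with monotone interaction. All results concern the exact symmetric equilibrium of the $N$ inspectees.

Mean field games are due to Lasry and Lions (2007) and Huang, Malham\'e and Caines (2006). For convergence on a finite state space without a leader, see Gomes, Mohr and Souza (2013), Bayraktar and Cohen (2018) and Cecchin and Pelino (2019). A leader facing a continuum is studied by Elie, Mastrolia and Possama\"i (2019) and Carmona and Wang (2021). Djete (2023) and Bergault, Cardaliaguet and Rainer (2023) justify such models as limits of finite games, for diffusions on a fixed horizon and with approximate equilibria among the followers. In ergodic games without a leader, the mean field limit can fail (Cardaliaguet and Rainer, 2020), while Tangpi and Zhang (2026) obtain convergence results for open-loop equilibria.

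The closest ideas come from economics. Levine and Pesendorfer (1995) and Fudenberg, Levine and Pesendorfer (1998) show that small players need not be negligible against a large one, and that noise makes them so. This is why we assume $\delta>0$. Sugaya and Wolitzky (2023, 2026) bound incentives by the variance of payoffs, and prove impossibility and folk theorems for repeated games on either side of a threshold relating patience to population size. Our inequality \eqref{var} is a bound of their kind. The promised payoff as a state variable comes from Spear and Srivastava (1987) and Sannikov (2008), and our limit problem has Sannikov's form. Sadzik and Stacchetti (2015) derive problems of this form for a single agent who acts frequently. To our knowledge, the limit at the critical ratio of horizon to population has not been identified before for a mean field game.

Section 2 sets up the finite game. Section 3 introduces mean field games with tolls and the limit problem. Section 4 contains the error bound (Theorem \ref{T1}), the limit theorem (Theorem \ref{T2}) and the sharpness of the threshold $T=o(N)$ (Theorem \ref{T3}). Section 5 constructs asymptotically optimal policies. The remaining proofs are in the appendices.

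\section{An inspection game with $N$ inspectees and a committed inspector}

There are $d\ge2$ crime levels $0\le l_1<\dots<l_d$, and we call $l_i$ level $i$. Let $\Sigma_d$ be the set of probability vectors on the levels, and let $X_t\in\Sigma_d$ be the distribution of the $N$ inspectees at time $t\in[0,T]$. We write $|\cdot|$ for the $\ell^1$ norm, $\|\cdot\|$ for the supremum norm, and $\osc v=\max_i v_i-\min_i v_i$. The sum $\sum_{ij}$ runs over $i\ne j$.

An inspectee at level $i$ moves to level $j$ at a rate $q_{ij}\in[\delta,\delta+Q]$ of his choice, where $\delta,Q>0$. We identify $q$ with the corresponding generator matrix. If the inspector invests $\alpha\in[0,F]$ and the distribution is $x$, she earns $U(\alpha,x)$ per unit of time and he earns
\[
r_i(\alpha,x,q)=f_i(\alpha,x)-\sum_{j\ne i}(q_{ij}-\delta)^2 .
\]
The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] $f$ and $U$ are continuous, and Lipschitz in $x$ uniformly in $\alpha$.
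\item[(A2)] $(x-y)\cdot(f(\alpha,x)-f(\alpha,y))\le0$ for all $\alpha,x,y$.
\end{itemize}
The running payoffs of Kolokoltsov and Yang are
\begin{equation}\label{KY}
f_i=-\pi(\alpha)l_i,\qquad U=-\alpha+L\pi(\alpha)\,l\cdot x,\qquad \pi(\alpha)=(1+\sigma)P(\alpha)-1 .
\end{equation}
Here $L>0$, $\sigma>0$ is the rate of the fine, and the detection probability $P\in C^1[0,F]$ is concave with $P'>0$. These payoffs satisfy (A1) and (A2).

An inspectee who gains $p$ from a switch maximises $qp-(q-\delta)^2$, and so chooses the rate
\[
\hat q(p)=\delta+\min(Q,p^+/2).
\]
Put $\Gamma=\max(2Q,\|r\|/\delta)$, and let $\Pi$ denote truncation to $[-\Gamma,\Gamma]$. Positive constants $C,c$ never depend on $N$, $T$, or the policies and plans defined below.

Next we describe the information. All players see a public \emph{record} $\theta$. It consists of $X_0$ and a finite list of dated entries of three kinds:
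\begin{itemize}
\item every switch, entered as a pair $(i,j)$ without the name of the inspectee;
\item spontaneous announcements, which arrive at a bounded rate $\nu(t,\theta)$;
\item announcements at finitely many scheduled dates.
\end{itemize}
Each entry carries a random message from a standard Borel space. A \emph{policy} consists of the investment $\alpha(t,\theta)$, the rate $\nu$, the scheduled dates and the laws of the messages, all measurable in $(t,\theta)$. Thus the inspector may use the whole history of $X$ and hold public lotteries. No continuity is required of her policy.

An \emph{equilibrium} for a policy is a measurable strategy $q^N_{ij}(t,\theta)$, used by all inspectees, from which no inspectee can profitably deviate, whatever the time, the record and his level. Let $V_k(t,\theta)$ be the expected future payoff of an inspectee at level $k$. For a function $g$ of the record, let $R^{ij}g$ be its mean just after a switch $(i,j)$, and $R^0g$ its mean just after a spontaneous announcement. If $X_i=0$, set $R^{ij}g=g$. The equilibrium equations are
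\begin{gather}
\partial_tV_k+\mathcal LV_k+r^N_k+\sum_{j\ne k}q^N_{kj}R^{kj}(V_j-V_k)=0,\qquad V(T,\cdot)=0,\label{nash}\\
\mathcal Lg=N\sum_{ij}X_iq^N_{ij}(R^{ij}g-g)+\nu(R^0g-g),\qquad p^N_{ij}=R^{ij}V_j-V_i,\qquad q^N_{ij}=\hat q(p^N_{ij}),\notag
\end{gather}
where $r^N=r(\alpha,X,q^N)$. They are understood in integral form, and just before a scheduled date $V$ equals its mean just after. It is convenient to impose \eqref{nash} for empty levels $k$ too.

\begin{lemma}\label{Lnash}
For every policy, \eqref{nash} has a unique bounded measurable solution, and $q^N$ is the unique equilibrium, up to null sets of times and its values at empty levels. Moreover, $\osc V\le\Gamma$.
\end{lemma}

The proof is in Appendix \ref{AppA}. In equilibrium the record has generator $\mathcal L$. By \eqref{nash}, the \emph{mean value} $w=X\cdot V$ satisfies $\partial_tw+\mathcal Lw=-X\cdot r^N$. Hence
\begin{equation}\label{mart}
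w_t+\int_0^tX\cdot r^N\,du\quad\text{is a martingale},\qquad w_T=0 .
\end{equation}
Our object of study is the inspector's value for a given $X_0$,
\[
W_N(T)=\sup_{\text{policies}}\ \frac1T\,\E\int_0^TU(\alpha_t,X_t)\,dt .
\]

\section{The mean field inspection game with tolls}

In the continuum, no inspectee can influence the public information. We model this information by a \emph{signal}, that is, a marked point process with a bounded rate and finitely many scheduled dates.

A \emph{plan} of length $\ell\ge1$ consists of a distribution $x_0\in\Sigma_d$, a signal, and predictable processes $\alpha\in[0,F]$ and $p_{ij}\in[-\Gamma,\Gamma]$. It determines the rates $q_{ij}=\hat q(p_{ij})$, the distribution $x$ and the expected future payoffs $v$ through
\begin{equation}\label{plan}
\dot x=xq,\qquad dv=-\big(r(\alpha,x,q)+qv\big)dt+dM,\qquad v_\ell=0,
\end{equation}
where $M$ is a martingale. The \emph{tolls} of the plan are
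\[
z_{ij}=p_{ij}-(v_j-v_i).
\]
Thus the inspectees behave as if each switch $(i,j)$ paid an extra amount $z_{ij}$, of either sign. To each plan we attach the \emph{triple}
\[
(a,b,s)=\frac1\ell\,\E\int_0^\ell\Big(U(\alpha,x),\ \ x\cdot r(\alpha,x,q),\ \ \sum_{ij}x_iq_{ij}z_{ij}^2\Big)dt .
\]
Its entries are the payoff of the inspector, the payoff of an inspectee, and the variance of the tolls per inspectee, all per unit of time.

If $z=0$, then \eqref{plan} is the usual forward-backward system of a mean field game, and we speak of an \emph{equilibrium plan}. The mean field value $W_\infty(T)$ is the supremum of $a$ over equilibrium plans of length $T$ with $x_0=X_0$.

We call a part of a signal \emph{autonomous} if its rates and message laws depend only on its own past. A plan driven by an autonomous part is also a plan for the whole signal, with the same $x$, $v$ and $z$. The three lemmas of this section are proved in Appendix \ref{AppA}.

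\begin{lemma}\label{Lmf}
(i) For given $x_0$, signal and investment $\alpha$ there is a unique equilibrium plan.

(ii) Two plans of length $\ell$ with the same $x_0$, signal and investment satisfy
\[
|a-a'|+|b-b'|\le C(s+s'+1/\ell)^{1/2}.
\]
If all coordinates of $x_0$ are at least $\gamma>0$, the term $1/\ell$ can be omitted, with $C$ depending on $\gamma$.
\end{lemma}

Let $K_*$ be the set of limit points of triples of plans whose lengths tend to infinity.

\begin{lemma}\label{LK}
The set $K_*$ is compact and convex. As $\ell\to\infty$, the set of triples of plans of length $\ell$ starting from $x_0$ converges to $K_*$ in the Hausdorff distance, uniformly in $x_0$. The same holds for equilibrium plans and the nonempty set $K_*\cap\{s=0\}$.
\end{lemma}

The inspector can always add variance by lotteries, so we define
\[
K=\{(a,b,s+s''):(a,b,s)\in K_*,\ s''\ge0\},\qquad [\bl,\bu]=\{b:(a,b,0)\in K\text{ for some }a\}.
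\]
The limit theorem needs her to have some influence on the long-run payoff of the inspectees:
\begin{itemize}
\item[(A3)] $\bl<\bu$.
\end{itemize}
The payoffs \eqref{KY} always satisfy (A3); see Appendix \ref{AppC}.

We now define the limit problem. Let $B$ be a Brownian motion. A \emph{control} is a bounded $K$-valued process $(a,b,s)$, progressively measurable for the filtration of $B$. For $\tau\in(0,\infty)$ and $\Lambda>0$ put
\begin{equation}\label{G}
dY=-b\,dt+\sqrt{s/\tau}\,dB,\quad Y_0=y,\qquad
G(t,y)=\sup_{\text{controls}}\E\Big[\int_0^ta\,du-\Lambda Y_t^2\Big],
\end{equation}
and $\bar G(t)=\sup_yG(t,y)$. The state $Y$ stands for the promised payoff $w/T$. The penalty, as $\Lambda\to\infty$, expresses that the promise has to be kept. Define
\begin{gather*}
\W(\tau)=\inf_{\Lambda>0}\bar G(1)\quad\text{for }0<\tau<\infty,\\
\W(0)=\max\{a:(a,b,0)\in K\},\qquad \W(\infty)=\max\{a:(a,b,s)\in K,\ \bl\le b\le\bu\}.
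\end{gather*}
By Lemma \ref{LK}, $W_\infty(T)\to\W(0)$ as $T\to\infty$, uniformly in $X_0$. At the other end, $\W(\infty)$ is what the inspector would earn if she could dictate the switching rates, subject only to $b\in[\bl,\bu]$.

\begin{lemma}\label{LG}
(i) $G$ is measurable and $-t\|U\|-\Lambda(|y|+t\|r\|)^2\le G(t,y)\le t\|U\|$. For $(a,b,s)\in K$,
\begin{equation}\label{dpp}
G(t+h,y)\ge ah+\E\,G\big(t,\,y-bh+\sqrt{s/\tau}B_h\big).
\end{equation}

(ii) $|\bar G(t+h)-\bar G(t)|\le h\|U\|$.

(iii) For each $\eta>0$ there is $c>0$, depending on $\eta$ and $\tau$ but not on $\Lambda$, such that $G(t,y)\le\|U\|-c\Lambda$ whenever $t\le1$ and $\dist(y,[t\bl,t\bu])\ge\eta$.
\end{lemma}

\section{Main results}

We first compare the equilibrium of the $N$ inspectees with a plan, uniformly over all policies. This gives the error bound of Theorem \ref{T1}. We then turn to the limit theorem, Theorem \ref{T2}, and to its consequence for the payoffs \eqref{KY}, Theorem \ref{T3}.

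Fix a policy. Write $\Delta g$ for the increment of $g$ at a new entry of the record, and put
\[
m_{ij}=R^{ij}w-w,\qquad \Er=\frac1N+\mathbf 1\{\min_iX_i=0\}+\max_{i\ne j}\big(R^{ij}(\osc\Delta V)^2\big)^{1/2}.
\]
By Lemma \ref{Lnash}, $\Er$ is bounded. The next lemma, proved in Appendix \ref{AppB}, says that a switch typically changes the values of all inspectees by almost the same amount, however large that amount is.

\begin{lemma}\label{Ltrack}
Start the game from any record at time $t_0$, and let $t_1=t_0+\ell\le T$ with $\ell\ge1$.

(i) $|m_{ij}-p^N_{ij}+V_j-V_i|\le C\Er$, and $\E\int_{t_0}^{t_1}\Er^2dt\le C(1+\ell/N)$.

(ii) Let a plan run on $[t_0,t_1]$, with the record or an autonomous part of it as its signal. Let $\rho\le t_1$ be a stopping time before which the plan and the policy invest the same amount. Then
\[
\E\int_{t_0}^\rho\Big(|X-x|^2+\big(\osc(V-v)\big)^2\Big)dt\le C\Big(1+\frac\ell N+\E\int_{t_0}^\rho|q^N-q|^2dt\Big).
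\]

(iii) Suppose that $t_0=0$, $\rho=T$, and $x_0=X_0$ has all coordinates at least $\gamma>0$. Then the summand $1$ can be omitted in both bounds, with $C$ depending on $\gamma$.
\end{lemma}

The \emph{induced plan} on $[t_0,t_1]$ starts from $X_{t_0}$, uses the equilibrium record as its signal, invests as the policy does, and has $p=\Pi p^N$. Its rates are $q=q^N$, because $\Gamma\ge2Q$.

Since $|V_j-V_i|\le\Gamma$, there are $\lambda_{ij}\in[0,1]$ with $\Pi p^N_{ij}-V_j+V_i=\lambda_{ij}(p^N_{ij}-V_j+V_i)$. Define
\[
\bar m_{ij}=\lambda_{ij}m_{ij},\qquad s^N=\sum_{ij}X_iq^N_{ij}\bar m_{ij}^2 .
\]
These quantities do not depend on the interval. By Lemma \ref{Ltrack}(i) they are bounded, and the tolls of the induced plan satisfy $|\bar m_{ij}-z_{ij}|\le C\Er+\osc(V-v)$. By Lemma \ref{Ltrack} again, its triple satisfies
\begin{equation}\label{close}
\Big|\frac1\ell\,\E\int_{t_0}^{t_1}\big(U(\alpha,X),\,X\cdot r^N,\,s^N\big)dt-(a,b,s)\Big|\le C\Big(\frac1\ell+\frac1N\Big)^{1/2}.
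\end{equation}

We need two consequences of \eqref{mart}. The switches contribute at least $Ns^N$ per unit of time to the predictable quadratic variation of that martingale. Hence
\begin{equation}\label{var}
N\,\E\int_{t_0}^{t_1}s^Ndt\le\operatorname{Var}\Big(w_{t_1-}+\int_{t_0}^{t_1}X\cdot r^Ndt\Big).
\end{equation}
Next, let $\phi(t,y)$ be smooth and concave in $y$, and put $\psi(m)=\phi(t,w+m)-\phi(t,w)-\phi_y(t,w)m$. Then
\begin{equation}\label{conc}
\E\,\phi(t_1,w_{t_1})-\phi(t_0,w_{t_0})\le\E\int_{t_0}^{t_1}\Big(\phi_t-(X\cdot r^N)\phi_y+N\sum_{ij}X_iq^N_{ij}\psi(\bar m_{ij})\Big)dt .
\end{equation}
Indeed, each entry contributes $\psi(\Delta w)$ to It\^o's formula, and $\psi$ is concave with maximum $\psi(0)=0$. So the announcements can be discarded, and at a switch $R^{ij}\psi(\Delta w)\le\psi(m_{ij})\le\psi(\bar m_{ij})$.

\begin{theorem}\label{T1}
Assume (A1) and (A2), and let $T\ge1$. If all coordinates of $X_0$ are at least $\gamma>0$, then
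\[
|W_N(T)-W_\infty(T)|\le C_\gamma\sqrt{T/N}.
\]
For arbitrary $X_0$ the difference is at most $C(T/N+1/T)^{1/2}$.
\end{theorem}

\begin{proof}
Take any policy and its induced plan on $[0,T]$. By \eqref{var}, $\E\int_0^Ts^Ndt\le CT^2/N$. The coordinates of $x$ stay bounded away from zero by \eqref{pos}, so $x_i\le2X_i+C|X-x|^2$. It follows that
\[
\sum_{ij}x_iq_{ij}z_{ij}^2\le4s^N+C\Big(|X-x|^2+\Er^2+\big(\osc(V-v)\big)^2\Big).
\]
By Lemma \ref{Ltrack}(iii), the induced plan has $s\le CT/N$, and its $a$ is within $C/\sqrt N$ of the payoff of the policy. By Lemma \ref{Lmf}, that payoff is within $C\sqrt{T/N}$ of the payoff of the equilibrium plan with the same signal and investment. This bounds $W_N-W_\infty$.

For the opposite bound, take an equilibrium plan, and apply the same estimate to the policy that broadcasts its signal, makes its investment and ignores all switches. For arbitrary $X_0$, we use \eqref{pos} for $t\ge1$ only and keep the extra terms in the two lemmas.
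\end{proof}

The next lemma identifies the promises that the inspector can keep. Its proof is in Appendix \ref{AppB}.

\begin{lemma}\label{Lrange}
Let $0<2\ep<\bu-\bl$. There are $N_\ep$ and $C_\ep$ such that, for $N\ge N_\ep$ and all $T$:

(i) under every policy, $T(\bl-\ep)-C_\ep\le w_0\le T(\bu+\ep)+C_\ep$;

(ii) there are two continuation policies, called harsh and mild, which can be started at any time $t$ from any distribution, and whose mean values are then within $C_\ep$ of $(T-t)(\bl+\ep)$ and $(T-t)(\bu-\ep)$ respectively. Their scheduled dates lie in a finite set independent of $t$.
\end{lemma}

\begin{theorem}\label{T2}
Assume (A1)--(A3). Let $N,T\to\infty$ with $T/N\to\tau\in[0,\infty]$. Then, for arbitrary initial distributions,
\[
W_N(T)\to\W(\tau).
\]
The function $\W$ is continuous and nondecreasing on $[0,\infty]$.
\end{theorem}

\begin{proof}
For $\tau=0$ the convergence follows from Theorem \ref{T1} and Lemma \ref{LK}. For $\tau>0$ we prove the upper bound here and the lower bound in Section 5.

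Let $\tau=\infty$. By \eqref{close} on $[0,T]$ and Lemma \ref{LK}, every limit point of the pair (inspector's payoff, $w_0/T$) has the form $(a,b)$ with $(a,b,s)\in K$. By Lemma \ref{Lrange}(i), $b\in[\bl,\bu]$. Hence $a\le\W(\infty)$.

Let $0<\tau<\infty$, and fix $\Lambda,\eta>0$. We smooth $G$ as in Krylov (2000). Let $\phi(t,y)$ be the average of $G(t+t',y+y')$ against a smooth density with compact support in $(0,\eta)\times(-\eta,\eta)$. Then $\phi$ is smooth for $t\ge0$, its derivatives grow at most quadratically, and it satisfies \eqref{dpp}. Letting $h\to0$ there gives
\begin{equation}\label{super}
a-\phi_t-b\phi_y+\frac s{2\tau}\phi_{yy}\le0\qquad\text{for all }(a,b,s)\in K.
\end{equation}
Since $s$ can be arbitrarily large, $\phi$ is concave in $y$.

Take any policy and put $Y=w/T$, so that $|Y|\le\|r\|$ and $Y_T=0$. Apply \eqref{conc} to $\phi(1-t/T,w/T)$ and expand $\psi$ to second order. As $\bar m$ is bounded, the remainder contributes $O(N/T^2)$. We obtain
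\begin{equation}\label{ub}
\frac1T\E\int_0^TU\,dt\le\phi(1,Y_0)-\phi(0,0)+\frac1T\E\int_0^T\Big(U-\phi_t-(X\cdot r^N)\phi_y+\frac{s^N}{2\tau}\phi_{yy}\Big)dt+o(1),
\end{equation}
where the derivatives are taken at $(1-t/T,Y_t)$.

Cut $[0,T]$ into blocks of length $\ell=T/\lfloor\sqrt T\rfloor$, and let $[t]$ be the start of the block containing $t$. The drift of $Y$ is $O(1/T)$, and its martingale part is bounded and has orthogonal increments. Therefore
\begin{equation}\label{freeze}
\frac1T\E\int_0^T|Y_t-Y_{[t]}|^2dt\le C\ell/T .
\end{equation}
So we may freeze the derivatives of $\phi$ at the start of each block, at a cost $o(1)$. By \eqref{close} and Lemma \ref{LK}, the conditional average of $(U,X\cdot r^N,s^N)$ over a block is within $o(1)$ of $K$, uniformly in the policy and the record. By \eqref{super}, the integral term on the right of \eqref{ub} is at most $o(1)$. Lemma \ref{LG}(i) and (ii) now give
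\[
\limsup W_N(T)\le\bar G(1)+2\eta\|U\|+\Lambda\eta^2(1+\|r\|)^2.
\]
Let $\eta\to0$ and take the infimum over $\Lambda$.

Finally, convergence along all sequences implies the continuity of $\W$, by a diagonal argument. If $0<\tau<\tau'<\infty$, multiplying $s$ by $\tau'/\tau$ turns a control for $\tau$ into a control for $\tau'$ with the same payoff. So $\W$ is nondecreasing.
\end{proof}

\begin{theorem}\label{T3}
Consider the payoffs \eqref{KY}, and let $\bar x$ be the uniform distribution. Suppose that

(i) $2d\delta Q\ge\|\pi\|(l_d-l_1)$;

(ii) no maximiser $\alpha$ of $U(\cdot,\bar x)$ has $\pi(\alpha)=0$.

\noindent Then $\W(\tau)>\W(0)$ for every $\tau\in(0,\infty]$. Consequently, as $N,T\to\infty$,
\[
W_N(T)-W_\infty(T)\to0\quad\text{if and only if}\quad T/N\to0 .
\]
\end{theorem}

\begin{proof}
The strict inequality is proved in Appendix \ref{AppC}. The equivalence follows from it and Theorem \ref{T2} by passing to subsequences.
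\end{proof}

Condition (i) keeps the cap on the rates from binding in equilibrium plans. Condition (ii) excludes the case in which the myopic best reply to $\bar x$ makes all crime levels equally profitable.

\begin{remark}
The order $\sqrt{T/N}$ in Theorem \ref{T1} cannot be improved in general. Take $d=2$, $F=1$, $f_1=f_2=-\alpha$ and $U=-x_2$. Equilibrium plans have $p=0$, so $K\cap\{s=0\}$ consists of the points $(-1/2,b,0)$ with $-1\le b\le0$. For small $\tau$, constant plans with $p_{12}=0$ and $p_{21}$ a small multiple of $\sqrt\tau$ give a point $(a,-1/2,\tau)\in K$ with $a\ge-1/2+c\sqrt\tau$. Start from $Y_0=-1/2$ and use this point until $t=1/2$ or $|B_t|=1/4$. A constant control with $s=0$ then leads to $Y_1=0$. Hence $\W(\tau)-\W(0)\ge c'\sqrt\tau$, and Theorem \ref{T2} applies.
\end{remark}

\section{Approximation analysis}

In this section we turn a control for \eqref{G} into a policy for $N$ inspectees, and so prove the lower bound in Theorem \ref{T2} for $\tau\in(0,\infty]$. We set $1/\infty=0$. The inspector publishes a score $S$, which will turn out to equal the mean value $w$. Each switch moves the score by the desired toll, and at the end she pays the score out by a lottery.

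Fix $\eta\in(0,1)$ and put
\[
\eta'=\frac{\eta(\bu-\bl)}4,\qquad u_t=1-\eta-\frac tT,\qquad Y_t=\frac{S_t}T-\frac{\eta(\bl+\bu)}2 .
\]
Call $(u,y)$ \emph{safe} if $u>0$ and $\dist(y,[u\bl,u\bu])<\eta'$. Fix a safe starting point $(1-\eta,y_0)$, an integer $n$ and a finite set $K_0\subset K$.

Cut $[0,(1-\eta)T]$ into $n$ equal stages, and each stage into $\lfloor\sqrt T\rfloor$ blocks of equal length $\ell$. At the start of a stage, the inspector selects $(a,b,s)\in K_0$ as a measurable function of $Y$. Write $s=s'+s''$ with $(a,b,s')\in K_*$ and $s''\ge0$. By Lemma \ref{LK}, we can fix a plan of length $\ell$ whose triple is $(a,b,s')+o(1)$. In each block of the stage she broadcasts a fresh copy of its signal and makes its investment. We write $p,q,x,v,z$ for the processes of the current copy.

The motion of the score is defined in terms of a bounded function $V(t,\theta)$, to be determined below.
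\begin{enumerate}
\item At a switch $(i,j)$, the score increases by $\zeta_{ij}=p_{ij}-\Pi(V_j-V_i)$ plus an independent variable uniform on $[-1/N,1/N]$.
\item It jumps by $+1$ and by $-1$, each at rate $Ns''/2$.
\item It jumps by $+1/N$ at rate $N\mu^+$ and by $-1/N$ at rate $N\mu^-$, where
\[
\mu=-X\cdot r^N-N\sum_{ij}X_iq^N_{ij}\zeta_{ij},\qquad q^N_{ij}=\hat q(R^{ij}V_j-V_i).
\]
\end{enumerate}
The integer times and the ends of blocks are scheduled dates. Let $\rho$ be the time of the first entry after which $(u,Y)$ is not safe. Then $\rho\le(1-\eta)T$.

We only need to consider records in which each entry moves $S$ by at most $2\Gamma+1$. As entries are at most one unit of time apart,
\[
(T-\rho)\bl+\eta'T-C\le S_\rho\le(T-\rho)\bu-\eta'T+C .
\]
For large $N$ and $T$, $S_\rho$ therefore lies between the mean values of the harsh and mild policies of Lemma \ref{Lrange}(ii) with $\ep=\eta'/2$. As part of the entry at time $\rho$, the inspector draws one of these two policies, with probabilities that make the expected mean value equal to $S_\rho$. She follows it from then on. The current signal runs to the end of its block, with no further effect.

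\begin{theorem}\label{Tpol}
Assume (A1)--(A3), and let $N,T\to\infty$ with $T/N\to\tau\in(0,\infty]$. For large $N$ and $T$, the function $V$ can be chosen to solve \eqref{nash} for the policy that it defines. For this policy $w=S$ before $\rho$. Moreover, let $\phi(u,y)$ be smooth, and let $[t',t'']$ be a stage with $t'<\rho$ in which $(a,b,s)$ is selected. Conditionally on the record at $t'$, and uniformly in it,
\begin{equation}\label{gen}
\E\Big[\phi(u_t,Y_t)\Big|_{t'}^{t''\wedge\rho}+\frac1T\int_{t'}^{t''\wedge\rho}U\,dt\Big]
=\frac1T\E\int_{t'}^{t''\wedge\rho}\Big(a-\phi_u-b\phi_y+\frac s{2\tau}\phi_{yy}\Big)dt+o(1).
\end{equation}
\end{theorem}

\begin{proof}
Insert rules 1--3 into \eqref{nash}. This gives a closed backward equation for $V$. Because of the uniform noise in rule 1, the kernel $R^{ij}$ is Lipschitz in $\zeta_{ij}$ for the total variation norm. So, for fixed $N$, the equation is Lipschitz in $V$ on bounded sets for the supremum norm, and Picard iteration solves it locally. A bounded solution on $[t,T]$ is the equilibrium value of some policy, and is therefore bounded by $T\|r\|$. Hence the solution extends to $[0,T]$. By Lemma \ref{Lnash}, the truncation in rule 1 is inactive.

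By rule 3, $S+\int X\cdot r^Ndt$ is a martingale up to $\rho$. So is $w+\int X\cdot r^Ndt$, and the final lottery gives $w_\rho$ the mean $S_\rho$. Hence $w=S$ at every record before $\rho$, and $m_{ij}=\zeta_{ij}$ whenever $X_i>0$. Lemma \ref{Ltrack}(i) then gives $|p^N_{ij}-p_{ij}|\le C\Er$ for such $i$. Since $\Er\ge1$ when a level is empty, $|q^N-q|\le C\Er$ before $\rho$. Also $|\zeta_{ij}-z_{ij}|\le\osc(V-v)$. By Lemma \ref{Ltrack}, on a block starting at $t_0<\rho$,
\begin{equation}\label{impl}
\E\int_{t_0}^{(t_0+\ell)\wedge\rho}\big(|X-x|+|q^N-q|+|\zeta-z|\big)dt\le C\ell\Big(\frac1\ell+\frac1N\Big)^{1/2}.
\end{equation}

Per unit of time, the jumps of $S$ have mean $-X\cdot r^N$. Since $\mu=O(N)$, their second moment is $N(\sum_{ij}X_iq^N_{ij}\zeta_{ij}^2+s'')+O(1)$ and their third absolute moment is $O(N)$. The process $Y$ is bounded up to $\rho$. By Dynkin's formula, Taylor expansion and \eqref{impl}, the left side of \eqref{gen} equals
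\[
\frac1T\E\int_{t'}^{t''\wedge\rho}\Big(U(\alpha,x)-\phi_u-\big(x\cdot r(\alpha,x,q)\big)\phi_y+\frac1{2\tau}\Big(\sum_{ij}x_iq_{ij}z_{ij}^2+s''\Big)\phi_{yy}\Big)dt+o(1).
\]
Freeze the derivatives of $\phi$ at the start of each block, as in \eqref{freeze}, and complete the block containing $\rho$. Both operations cost $o(1)$. Each copy of the plan is independent of the past, so its three integrands can be replaced by $(a,b,s')+o(1)$. Undoing the two operations gives \eqref{gen}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{T2}]
First let $\tau<\infty$. By Lemma \ref{LG}(iii), choose $\Lambda$ so large that
\begin{equation}\label{bad}
G(u,y)<-\|U\|-1\quad\text{whenever }u\le1\text{ and }\dist(y,[u\bl,u\bu])\ge\eta' .
\end{equation}
Choose $y_0$ and a control on $[0,1-\eta]$ with payoff greater than $\bar G(1-\eta)-\eta$. Since $\bar G(1-\eta)\ge-\|U\|$, the point $(1-\eta,y_0)$ is safe. The payoff is continuous in the control for the $L^2$ norm. So we may assume that the control takes values in a finite set $K_0$ and is constant on $n$ intervals of length $h=(1-\eta)/n$.

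Put $G_0(y)=-\Lambda y^2$. Given $G_k$ and $\kappa=(a,b,s)\in K_0$, define
\[
\phi_{k,\kappa}(u,y)=a(u-kh)+\E\,G_k\big(y-b(u-kh)+\sqrt{s/\tau}B_{u-kh}\big),\qquad kh\le u\le(k+1)h,
\]
and choose a smooth $G_{k+1}$ with
\[
0\le\max_{\kappa\in K_0}\phi_{k,\kappa}((k+1)h,\cdot)-G_{k+1}\le\eta/n .
\]
By induction the maximum is $-\Lambda y^2$ plus a Lipschitz function, so $G_{k+1}$ is obtained by mollifying that function and subtracting a constant. Each $\phi_{k,\kappa}$ is smooth and makes the integrand on the right of \eqref{gen} vanish. By \eqref{dpp} and induction, $\phi_{k,\kappa}\le G$. Backward induction along the chosen control, followed by Lemma \ref{LG}(ii), gives
\[
G_n(y_0)\ge\bar G(1-\eta)-2\eta\ge\W(\tau)-\eta(2+\|U\|).
\]

At the stage that starts with $u=(k+1)h$, let the inspector select a $\kappa$ maximising $\phi_{k,\kappa}(u,Y)$. During this stage put $\Phi_t=\phi_{k,\kappa}(u_t,Y_t)$. Then $\Phi_0\ge G_n(y_0)$, and $\Phi$ does not decrease when a new stage begins. Summing \eqref{gen} over the stages gives
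\[
\E\Big[\Phi_\rho+\frac1T\int_0^\rho U\,dt\Big]\ge G_n(y_0)-o(1).
\]
If $u_\rho>0$, then $\Phi_\rho\le-\|U\|$ by \eqref{bad}. If $u_\rho=0$, then $\Phi_\rho\le0$. In both cases $\Phi_\rho\le T^{-1}\int_\rho^TU\,dt+\eta\|U\|$. So the policy earns at least $\W(\tau)-2\eta(1+\|U\|)-o(1)$, and $\eta$ is arbitrary.

For $\tau=\infty$, use a single stage and a point $(a,b,s)$ attaining $\W(\infty)$. Take $y_0=(1-\eta)b$ and $\phi(u,y)=au-\Lambda(y-ub)^2$, with $\Lambda\eta'^2\ge2\|U\|$. The integrand on the right of \eqref{gen} vanishes, and $\Phi_\rho$ obeys the same two bounds. So the policy earns at least $a-2\eta\|U\|-o(1)$.
\end{proof}

\appendix
\section{Proofs of the lemmas in Sections 2 and 3}\label{AppA}

\begin{proof}[Proof of Lemma \ref{Lnash}]
Between scheduled dates, \eqref{nash} is an integral equation for bounded measurable functions, Lipschitz on bounded sets for the supremum norm. So it has a unique local solution.

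Given a solution, let the record evolve with generator $\mathcal L$, and place a tag at level $k$. While its level $i$ is occupied, the tag follows each recorded switch out of $i$ with probability $1/(NX_i)$. While $i$ is empty, it jumps at the rates $q^N_{ij}$ without being recorded. Equation \eqref{nash} is the backward equation of this Markov process, so $V_k$ is the expected integral of $r^N$ along the path of the tag. Hence $|V_k|\le T\|r\|$, and the solution is global.

Now place two tags on the same record, and let them move together once they meet. Each jumps to the level of the other at a rate of at least $\delta$. The expected time they spend apart is thus at most $1/(2\delta)$, which gives $\osc V\le\|r\|/\delta\le\Gamma$.

For an occupied level $k$, equation \eqref{nash} can be written as
\begin{multline*}
-\partial_tV_k=f_k+\sum_{j\ne k}\max_{\delta\le q\le\delta+Q}\big(q(R^{kj}V_j-V_k)-(q-\delta)^2\big)\\
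+\sum_{ij}(NX_i-\mathbf 1_{i=k})q^N_{ij}(R^{ij}V_k-V_k)+\nu(R^0V_k-V_k).
\end{multline*}
This is the Bellman equation of one inspectee when the others use $q^N$, so $q^N$ is an equilibrium. Conversely, in any equilibrium the values satisfy this equation, and the rates are its unique maximisers for almost every $t$. These equations involve occupied levels only, and they have just one bounded solution by the Lipschitz property.
\end{proof}

We record some consequences of $\delta>0$ for a plan. Let $\Psi_{t,u}$ be the stochastic matrices with $\partial_u\Psi_{t,u}=\Psi_{t,u}q_u$ and $\Psi_{t,t}=I$. If $\sum_iy_i=0$, then $yq=-d\delta y+y\tilde q$, where $\tilde q$ is the generator with rates $q_{ij}-\delta$. Hence $|y\Psi_{t,u}|\le e^{-d\delta(u-t)}|y|$. By duality, $\osc(\Psi_{t,u}g)\le e^{-d\delta(u-t)}\osc g$.

Suppose that a bounded process satisfies $dy=-(qy+\xi)dt+dM$. Then $\Psi_{t,u}y_u+\int_t^u\Psi_{t,u'}\xi_{u'}du'$ is a martingale in $u$. So, for a bounded stopping time $\rho$ and on $\{t<\rho\}$,
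\begin{equation}\label{back}
\osc y_t\le\E_t\Big[e^{-d\delta(\rho-t)}\osc y_\rho+\int_t^\rho e^{-d\delta(u-t)}\osc\xi_u\,du\Big],
\end{equation}
where $\E_t$ denotes conditional expectation. In particular $\osc v\le\Gamma$ and $|z_{ij}|\le2\Gamma$.

For two plans with the same $x_0$ we have $\frac d{dt}(x-x')=(x-x')q'+x(q-q')$, and so
\begin{equation}\label{forw}
\int_0^\ell|x-x'|^2dt\le C\int_0^\ell\sum_{ij}x_i(q_{ij}-q'_{ij})^2dt .
\end{equation}
Finally $\dot x_i\ge\delta-d(\delta+Q)x_i$. Hence there is $\gamma_0>0$ such that
\begin{equation}\label{pos}
x_i(t)\ge\gamma_0\ \text{ for }t\ge1,\qquad x_i(t)\ge\min(\gamma_0,x_i(0))\ \text{ for all }t.
\end{equation}

\begin{proof}[Proof of Lemma \ref{Lmf}]
(ii) We use the monotonicity argument of Lasry and Lions. Since $q_{ij}=\hat q(p_{ij})$,
\[
(q'_{ij}-q_{ij})p_{ij}-(q'_{ij}-\delta)^2+(q_{ij}-\delta)^2\le-(q'_{ij}-q_{ij})^2 .
\]
Integrate $d((x'-x)\cdot v)$, substitute $v_j-v_i=p_{ij}-z_{ij}$, and apply Young's inequality. This gives
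\begin{equation}\label{dual}
\E\int_0^\ell\big(x'\cdot r(\alpha,x,q')-x\cdot r(\alpha,x,q)\big)dt\le\frac12\E\int_0^\ell\sum_{ij}x_i'\big(z_{ij}^2-(q'_{ij}-q_{ij})^2\big)dt .
\end{equation}
Add the same inequality with the plans exchanged. The left sides sum to $\E\int(x'-x)\cdot(f(\alpha,x)-f(\alpha,x'))dt$, which is nonnegative by (A2). Thus
\[
\E\int_0^\ell\sum_{ij}(x_i+x_i')(q_{ij}-q'_{ij})^2dt\le\E\int_0^\ell\sum_{ij}\big(x_i'z_{ij}^2+x_i(z'_{ij})^2\big)dt .
\]
By \eqref{pos}, the right side is at most $C(1+\ell s+\ell s')$, without the summand $1$ if $x_0$ is bounded away from the boundary. Together with \eqref{forw} and (A1), this proves (ii). Taking $z=z'=0$ gives the uniqueness in (i).

(i) For existence we use continuation, as in Hu and Peng (1995). Replace $f$ by $\lambda f+\varphi$, with $\lambda\in[0,1]$ and $\varphi$ bounded and predictable, and drop the bound on $p$. For $\lambda=0$ the condition $z=0$ is a Lipschitz backward equation for $v$ alone, which Picard iteration solves.

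Suppose that, for some $\lambda$, there is a solution $x[\varphi]$ for every $\varphi$. Adding the two inequalities \eqref{dual} and using \eqref{forw} gives $\|x[\varphi]-x[\varphi']\|_{L^2}\le C\|\varphi-\varphi'\|_{L^2}$, with $C$ independent of $\lambda$. So $y\mapsto x[\varphi+\ep f(\alpha,y)]$ is a contraction on predictable $\Sigma_d$-valued processes for all $\ep\le\ep_0$, where $\ep_0$ is independent of $\lambda$. Its fixed point is a solution for $\lambda+\ep$. After finitely many steps we reach $\lambda=1$ and take $\varphi=0$. Then $|p_{ij}|\le\osc v\le\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LK}]
Triples are bounded. So $K_*$ is compact, and the triples of all sufficiently long plans are close to it.

Run several plans one after another, with independent signals and their own processes $\alpha$ and $p$. On a piece $[t',t'']$, the distribution changes by at most $2e^{-d\delta(t-t')}$. By \eqref{back}, the tolls change by at most $C(e^{-d\delta(t-t')}+e^{-d\delta(t''-t)})$. Hence the vectors $\ell(a,b,s)$ add up, with an error at most $C$ per piece, whatever the initial distribution.

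Repeating one long plan, and filling the remaining time arbitrarily, shows that each point of $K_*$ is approached at all large lengths, uniformly in $x_0$. Repeating two plans in given proportions shows convexity. The statement about equilibrium plans follows from Lemma \ref{Lmf}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LG}]
(i) The upper bound is clear, and the lower bound comes from a constant control with $s=0$. The function $G$ is a supremum of continuous functions, and hence of countably many of them. Use the control $(a,b,s)$ on $[0,h]$, and then the best of the first $n$ controls of this countable family. Letting $n\to\infty$ gives \eqref{dpp}.

(ii) The bound $\bar G(t+h)\ge\bar G(t)-h\|U\|$ follows from \eqref{dpp} with $s=0$. The bound $\bar G(t+h)\le\bar G(t)+h\|U\|$ follows by conditioning on the path of $B$ up to time $h$.

(iii) By compactness of $K_*$, there is $C_\eta$ with $b\le\bu+\eta/2+C_\eta\sqrt s$ on $K$. Let $y\ge t\bu+\eta$, and put $Z_u=Y_u-(t-u)(\bu+\eta/2)$. Then $Z_0\ge\eta/2$, and the drift of $(Z^+)^2$ is at least
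\[
-2C_\eta Z^+\sqrt s+\frac s\tau\mathbf 1_{Z>0}\ge-C_\eta^2\tau(Z^+)^2.
\]
So $\E Y_t^2\ge e^{-C_\eta^2\tau}\eta^2/4$ for every control. The case $y\le t\bl-\eta$ is symmetric.
\end{proof}

\section{Estimates for the game with $N$ inspectees}\label{AppB}

\begin{proof}[Proof of Lemma \ref{Ltrack}]
Step 1: the distribution. Put $y=X-x$ and $\Xi(y)=\sum_i(y_i^2+1/N)^{1/2}$. The drift of $y$ is $-d\delta y+y\tilde q+X(q^N-q)$. Since $|\partial_i\Xi|\le1$ and $y_i\partial_i\Xi\ge|y_i|-N^{-1/2}$,
\[
\nabla\Xi\cdot y\tilde q=\sum_{ij}\tilde q_{ij}y_i(\partial_j\Xi-\partial_i\Xi)\le CN^{-1/2},\qquad \nabla\Xi\cdot y\ge\Xi-CN^{-1/2}.
\]
The Hessian of $\Xi^2$ is $O(1+\sqrt N\,\Xi)$, and $y$ makes jumps of size $2/N$ at rate $O(N)$. By Young's inequality, the drift of $\Xi^2$ is therefore at most
\[
-d\delta\,\Xi^2+C\big(1/N+|q^N-q|^2\big).
\]
Integration up to $\rho$ gives the bounds on $X-x$ in (ii) and (iii).

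Taking $q=q^N$ and $x_{t_0}=X_{t_0}$ in this computation gives $\E|X_t-x_t|^2\le C/N$ for every $t$. By \eqref{pos}, there is $c>0$ such that
\begin{equation}\label{occ}
\mathbb P\big(\min_iX_i(t)<c\big)\le C/N
\end{equation}
for $t\ge t_0+1$, and for all $t$ in case (iii).

Step 2: the effect of one switch. If $V'$ is the value after a switch $(i,j)$, then $\Delta w=X\cdot\Delta V+(V_j'-V_i')/N$. So $|\Delta w-\Delta V_j|\le\osc\Delta V+\Gamma/N$. The mean of $\Delta V_j$ is $p^N_{ij}-V_j+V_i$, which proves the first claim of (i).

By \eqref{nash} and Lemma \ref{Lnash}, each difference $V_j-V_k$ is bounded and has bounded drift. It\^o's formula for its square shows that the expected sum of its squared jumps on $[t_0,t_1]$ is at most $C\ell$. Hence
\[
N\,\E\int_{t_0}^{t_1}\sum_{ij}X_iq^N_{ij}R^{ij}(\osc\Delta V)^2dt\le C\ell .
\]
Together with $q^N_{ij}\ge\delta$ and \eqref{occ}, this gives the bounds on $\Er$ in (i) and (iii).

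Step 3: the values. Before $\rho$, equations \eqref{nash} and \eqref{plan} give $d(V-v)=-(q(V-v)+\xi)dt+dM$, with $|\xi|\le C(|X-x|+|q^N-q|+\Er)$. Apply \eqref{back}, square, and integrate over $t<\rho$. This yields
\[
\E\int_{t_0}^\rho\big(\osc(V-v)\big)^2dt\le C\,\E\big(\osc(V-v)_\rho\big)^2+C\,\E\int_{t_0}^\rho|\xi|^2dt .
\]
The first term is bounded, and it vanishes in case (iii). Steps 1 and 2 bound the second.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lrange}]
In both parts we first choose $\ell$ large, depending on $\ep$, and then $N$ large.

(i) Let $w^*(t)=\sup_\theta w(t,\theta)$. For the upper bound it suffices to prove that, from any record,
\begin{equation}\label{step}
w_t\le w^*(t+\ell)+\ell(\bu+\ep).
\end{equation}
By \eqref{mart}, $Z_u=w^*(t+\ell)+(t+\ell-u)\|r\|-w_u$ is a nonnegative supermartingale on $[t,t+\ell]$. If $Z_t>2\ell\|r\|$, then \eqref{step} holds because $\bu\ge-\|r\|$.

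Otherwise $\E Z_u\le2\ell\|r\|$. Apply \eqref{conc} to the function $-e^{-Z/A}$ of $(u,w)$, with $A=N^{1/3}$. The drift terms are nonpositive, and $\psi(\bar m_{ij})\le-ce^{-Z/A}\bar m_{ij}^2/A^2$. So $\E\int e^{-Z/A}s^Ndu\le CA^2/N$. As $s^N$ is bounded and $1-e^{-Z/A}\le Z/A$,
\[
\E\int_t^{t+\ell}s^Ndu\le C\Big(\frac{A^2}N+\frac{\ell^2}A\Big),
\]
which tends to zero as $N\to\infty$. By \eqref{close} and Lemma \ref{LK}, the average of $(U,X\cdot r^N,s^N)$ over $[t,t+\ell]$ is close to $K_*$. Its last coordinate is small, so by compactness its second coordinate is at most $\bu+\ep$. Now \eqref{mart} gives \eqref{step}. The lower bound is symmetric.

(ii) We show by induction on $k$ that, from date $T-k\ell$ and any distribution, the inspector can produce exactly the mean value $k\ell(\bl+\ep)$, and also exactly $k\ell(\bu-\ep)$. This is clear for $k=0$.

At date $T-(k+1)\ell$, use Lemma \ref{LK} to pick an equilibrium plan of length $\ell$ that starts from the current distribution and has $b\le\bl+\ep/2$. Let the inspector broadcast its signal, make its investment, and afterwards produce the mean value $k\ell(\bl+\ep)$. This final value is not random, so \eqref{var} bounds the average of $s^N$ over the period by $C\ell/N$. Compare the induced plan with the chosen one, using \eqref{close} and Lemma \ref{Lmf}(ii). It follows that the average of $X\cdot r^N$ is at most $\bl+\ep$. So the mean value is at most $(k+1)\ell(\bl+\ep)$.

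In the same way she can obtain at least $(k+1)\ell(\bu-\ep)$. A lottery between these two options, at date $T-(k+1)\ell$, produces either target exactly. This completes the induction.

From any other starting time, she invests nothing until the next date $T-k\ell$. The resulting error is at most $C\ell$. For given $N$ there are finitely many distributions, so only finitely many plans and scheduled dates are used.
\end{proof}

\section{Proof of the strict inequality in Theorem \ref{T3}}\label{AppC}

For the payoffs \eqref{KY}, $f$ does not depend on $x$. By \eqref{dual}, an equilibrium plan maximises $b$ among plans with the same $x_0$, signal and investment. If the investment is lowered from $F$ to $0$ and the rates are kept, the long-run payoff of an inspectee rises by at least $(\pi(F)-\pi(0))l_d\gamma_0>0$. This proves (A3).

Let $\omega$ be the average switching cost of a plan, that is, the average of $\sum_{ij}x_i(q_{ij}-\delta)^2$ over time and chance. Let $\bar\alpha$ be its average investment. Then
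\begin{equation}\label{acc}
a=-\bar\alpha-L(b+\omega).
\end{equation}
Take equilibrium plans starting from $\bar x$, with lengths tending to infinity and $(a,b,\omega)\to(\W(0),b_0,\omega_0)$. By \eqref{pos}, their distributions stay bounded away from the boundary.

Step 1: the cap does not bind. In an equilibrium plan, the drift of $v_i$ is $-f_i-\sum_jH(v_j-v_i)$, where $H(p)=\max_{\delta\le q\le\delta+Q}(qp-(q-\delta)^2)$. We have $H(0)=0$ and $\delta\le H'\le\delta+Q$. So $v_i-v_k$ has drift
\begin{equation}\label{diff}
\pi(\alpha)(l_i-l_k)+\beta\,(v_i-v_k)
\end{equation}
for some process $\beta\in[d\delta,d(\delta+Q)]$. Hence $\osc v\le(l_d-l_1)\sup|\pi(\alpha_t)|/(d\delta)$, the supremum being over time and chance. By condition (i), $|p_{ij}|\le2Q$, and so $q_{ij}=\delta+p_{ij}^+/2$.

Step 2: $\omega_0>0$. Suppose that $\omega_0=0$. Then the averages of $\osc v$ and, by \eqref{forw}, of $|x-\bar x|$ tend to zero. Since $v_d-v_1$ is bounded, \eqref{diff} shows that the average of $\pi(\alpha)$ tends to zero too. So $\pi$ has a zero $\alpha_0\in[0,F]$, and $\liminf\bar\alpha\ge\alpha_0$ by Jensen's inequality. It follows that $\W(0)\le-\alpha_0$.

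On the other hand, $U(\cdot,\bar x)$ is concave, and by condition (ii) it is not maximal at $\alpha_0$. So there are $\alpha$ arbitrarily close to $\alpha_0$, and different from it, with $U(\alpha,\bar x)\ge-\alpha_0+c|\alpha-\alpha_0|$. In the equilibrium plan from $\bar x$ with this constant investment, $\pi(\alpha)$, $\osc v$ and $|x-\bar x|$ are all $O(|\alpha-\alpha_0|)$, by Step 1. Hence $\W(0)\ge-\alpha_0+c|\alpha-\alpha_0|-C|\alpha-\alpha_0|^2$, a contradiction.

Step 3: small tolls give a first-order gain. For $0<\ep\le1/2$, modify each of our equilibrium plans by setting
\[
x^\ep=(1-\ep)x+\ep\bar x,\qquad \chi_i=(1-\ep)x_i/x_i^\ep,\qquad p^\ep_{ij}=\chi_ip_{ij}.
\]
By Step 1, $q^\ep_{ij}-\delta=\chi_i(q_{ij}-\delta)$. Thus $x_i^\ep q^\ep_{ij}=(1-\ep)x_iq_{ij}+\ep\delta/d$, so $x^\ep$ is indeed the distribution of the new plan. Also $\omega^\ep\le(1-\ep)\omega$.

We have $|p^\ep-p|\le C\ep$, and so $|z^\ep|\le C\ep$ by \eqref{back}. Applying \eqref{dual} in both directions gives $0\le b-b^\ep\le C\ep^2$. By \eqref{acc}, $a^\ep\ge a+L\omega\ep$. In the limit we obtain points $(a_\ep,b_\ep,C_1\ep^2)\in K$ with
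\[
a_\ep\ge\W(0)+c_1\ep,\qquad 0\le b_0-b_\ep\le C_1\ep^2,
\]
where $c_1>0$ by Step 2. By rounding $\ep$ down to a power of $2$, we may take $a_\ep$ and $b_\ep$ measurable in $\ep$.

Step 4: a profitable control. Fix $0<\tau<\infty$. By (A3), there is $(a',b',0)\in K$ with $b'\ne b_0$. Let $\iota$ be the sign of $b'-b_0$. For $\lambda>0$ and small $y>0$, define
\[
dZ=\iota\lambda\sqrt{C_1/\tau}\,Z\,dB,\quad Z_0=y,\qquad
\rho=\tfrac12\wedge\inf\Big\{t:\ Z_t\ge\sqrt y\ \text{ or }\ C_1\lambda^2\int_0^tZ^2du\ge Z_t\Big\}.
\]
Start \eqref{G} from $b_0+\iota y$, and until $\rho$ use the points of Step 3 with $\ep=\lambda Z_t$. Then $Y_\rho=(1-\rho)b_0+D$, where
\[
D=\iota Z_\rho+\int_0^\rho(b_0-b_{\lambda Z})\,dt,\qquad 0\le\iota D\le2Z_\rho\le2\sqrt y .
\]
After $\rho$, use the convex combination of $(\W(0),b_0,0)$ and $(a',b',0)$ that gives the second point the weight $D/((1-\rho)(b'-b_0))$. For small $y$ this weight lies in $[0,1]$, and it makes $Y_1=0$. So, for every $\Lambda$, the payoff is at least
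\[
\W(0)+c_1\lambda\,\E\int_0^\rho Z\,dt-C_2\,\E Z_\rho,
\]
with $C_2$ independent of $\lambda$ and $y$.

Here $\E Z_\rho=y$. The process $Z/y$ does not depend on $y$, so $\rho\to1/2$ almost surely as $y\to0$, and $\E\int_0^\rho Z\,dt=y(1/2-o(1))$. Choosing $\lambda>2C_2/c_1$ and then $y$ small gives $\W(\tau)>\W(0)$. The case $\tau=\infty$ follows because $\W$ is nondecreasing. \qed

\section*{References}
{\small\parindent0pt\parskip3pt

Avenhaus, R., Kilgour, D. M. (2004). Efficient distributions of arms-control inspection effort. \emph{Naval Res. Logist.} 51.

Avenhaus, R., von Stengel, B., Zamir, S. (2002). Inspection games. In \emph{Handbook of Game Theory}, Vol. 3, Elsevier.

Bayraktar, E., Cohen, A. (2018). Analysis of a finite state many player game using its master equation. \emph{SIAM J. Control Optim.} 56.

Bergault, P., Cardaliaguet, P., Rainer, C. (2023). Mean field games in a Stackelberg problem with an informed major player. arXiv:2311.05229.

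Cardaliaguet, P., Rainer, C. (2020). An example of multiple mean field limits in ergodic differential games. \emph{NoDEA} 27.

Carmona, R., Wang, P. (2021). Finite-state contract theory with a principal and a field of agents. \emph{Management Sci.} 67.

Cecchin, A., Pelino, G. (2019). Convergence, fluctuations and large deviations for finite state mean field games via the master equation. \emph{Stochastic Process. Appl.} 129.

Djete, M. F. (2023). Stackelberg mean field games: convergence and existence results to the problem of Principal with multiple Agents in competition. arXiv:2309.00640.

Dresher, M. (1962). A sampling inspection problem in arms control agreements: a game-theoretic analysis. RAND Memorandum RM-2972-ARPA.

Elie, R., Mastrolia, T., Possama\"i, D. (2019). A tale of a principal and many, many agents. \emph{Math. Oper. Res.} 44.

Fudenberg, D., Levine, D., Pesendorfer, W. (1998). When are nonanonymous players negligible? \emph{J. Econom. Theory} 79.

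Gomes, D., Mohr, J., Souza, R. (2013). Continuous time finite state mean field games. \emph{Appl. Math. Optim.} 68.

Greenberg, J. (1984). Avoiding tax avoidance: a (repeated) game-theoretic approach. \emph{J. Econom. Theory} 32.

Hu, Y., Peng, S. (1995). Solution of forward-backward stochastic differential equations. \emph{Probab. Theory Related Fields} 103.

Huang, M., Malham\'e, R., Caines, P. (2006). Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6.

Kolokoltsov, V., Yang, W. (2015). Inspection games in a mean field setting. arXiv preprint, July 2015.

Krylov, N. V. (2000). On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probab. Theory Related Fields} 117.

Lasry, J.-M., Lions, P.-L. (2007). Mean field games. \emph{Jpn. J. Math.} 2.

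Levine, D., Pesendorfer, W. (1995). When are agents negligible? \emph{Amer. Econom. Rev.} 85.

Maschler, M. (1966). A price leadership method for solving the inspector's non-constant-sum game. \emph{Naval Res. Logist. Quart.} 13.

Sadzik, T., Stacchetti, E. (2015). Agency models with frequent actions. \emph{Econometrica} 83.

Sannikov, Y. (2008). A continuous-time version of the principal-agent problem. \emph{Rev. Econom. Stud.} 75.

Spear, S., Srivastava, S. (1987). On repeated moral hazard with discounting. \emph{Rev. Econom. Stud.} 54.

Sugaya, T., Wolitzky, A. (2023). Monitoring versus discounting in repeated games. \emph{Econometrica} 91.

Sugaya, T., Wolitzky, A. (2026). Repeated games with many players. Preprint.

Tangpi, L., Zhang, K. (2026). The convergence problem for ergodic mean field games. arXiv:2612.23040.

}

\end{document}
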